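# STATIONARY INFORMATION POLICIES FOR UNDISCOUNTED MARKOVIAN DECISION PROCESSES WITH INCOMPLETE STATE OBSERVATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sawaragi and Yoshikawa [6] reduced a Markovian decision process with incomplete state observation (MDP–II) to a completely observed process whose states are posterior distributions. Their Theorems 3 and 4 match every policy with an *I-policy*, which may randomize and may use all past posteriors. Rhenius [5] and Yushkevich [12] extended the reduction to Borel spaces. Good *stationary* I-policies, which use the current posterior alone, are obtained in [6] under discounting, and in [2] for discounted or pure cost problems under continuity assumptions.

Undiscounted gains are harder. For countably many completely observed states, uniformly nearly optimal stationary policies were found by Ornstein [4] for non-negative rewards. Van der Wal [11] allowed both signs, assuming a conserving action wherever the value is non-positive; see also [10]. For Borel states there are almost-everywhere theorems [3], [9], and uniform theorems when one measure dominates all transition laws [7]. In general the uniform statement is false [1]. The space of posteriors is uncountable and its transition laws are usually not dominated, so these results do not supply one policy for all initial distributions.

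Let $J^+$ and $J^-$ be the expected total gain and cost, let $V=\sup(J^+-J^-)$, and assume that $J^+$ is bounded over all policies and initial distributions. In this paper we construct, for each $\varepsilon>0$, a single non-randomized measurable stationary I-policy $f$ with

$$(1+\varepsilon)J^+(f)-J^-(f)\ge V. \tag{1}$$

No continuity of the model is assumed. If the action set is finite or the rewards are non-negative, the results are as follows.

- For finitely many hidden states, (1) holds for all initial distributions.
- Suppose that $J^-$ is also bounded, and that the hidden states are countable or the actions finite. Then (1) holds on any prescribed set of initial distributions that is σ-compact in total variation. It holds for all initial distributions if the posteriors lie in such a set, as they do for many standard measuring systems.
- Without the bound on $J^-$, (1) can fail on a compact set of initial distributions, with countably many states, four actions and two signals.

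In the cases where we cover all initial distributions, we also drop the alternative "finite action set or non-negative rewards." We show that ε-optimal stationary I-policies exist for all ε if and only if they exist on the set where the gains add nothing to the value.

The construction in stages, with an estimate of the loss on leaving a stage, goes back to Ornstein [4], and an error proportional to the gains appears in [11]. Ornstein freezes the policy after each stage, which would destroy the regularity of the value as a function of the posterior. We instead let a sequence of localized stopping problems compete.

**2. Probabilistic notation.** A Borel set means a Borel subset of a Polish space. For such a set $S$, let $\Phi$ be the set of probabilities on $S$, with its usual Borel structure, and let $e_s$ be the point mass at $s$. We write $\|\cdot\|$ for the total variation norm. *Continuous*, *Lipschitz* and *compact* always refer to this norm. Compact subsets of $\Phi$ are weakly closed, hence measurable. For countable $S$ the norm generates the Borel structure of $\Phi$. We put $0\cdot(-\infty)=0$.

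**3. The decision process.** MDP–II consists of non-empty Borel sets $S,A,M$ of states, actions and signals, a measurable law $q(ds',dm\mid s,a)$ for the next state and signal, and a real measurable reward $r(s,a)$. A policy $\omega$ chooses $a_n$ measurably, possibly at random, from the data $(\varphi_0,a_0,m_1,\dots,m_n)$, where $\varphi_0$ is the distribution of $s_0$.

We use the reduction in the following form ([5], [6], [12]; see [2], Section 3). There is a measurable $g$ such that, under every policy, $\varphi_{n+1}=g(\varphi_n,a_n,m_{n+1})$ is the conditional distribution of $s_{n+1}$ given the data. Given the data at time $n$ and $a_n=a$, the law of $\varphi_{n+1}$ is a measurable kernel $P_a(\cdot\mid\varphi_n)$. We write $P_aw(\varphi)=\int w(\psi)P_a(d\psi\mid\varphi)$. A *stationary I-policy* is a measurable $f:\Phi\to A$, used as $a_n=f(\varphi_n)$.

Put $r^\pm(\varphi,a)=\int r^\pm(s,a)\varphi(ds)$ and $J^\pm(\omega)=E_\omega\sum_n r^\pm(\varphi_n,a_n)$. Throughout we assume that, for some $R>0$,

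$$J^+(\omega)\le R\quad\text{on }\Phi,\text{ for all }\omega. \tag{2}$$

For $-1\le\eta\le1$ let

$$r_\eta=(1+\eta)r^+-r^-,\qquad J_\eta=(1+\eta)J^+-J^-,\qquad V_\eta=\sup_\omega J_\eta(\omega).$$

Then $J=J_0$ is the return, $V=V_0$ is the value, and $N=V_{-1}\le0$ is the value when only costs count. Conditioning on the data at time $n$ gives

$$J_\eta(\omega)\le E_\omega\Big[\sum_{t<n}r_\eta(\varphi_t,a_t)+V_\eta(\varphi_n)\Big]. \tag{3}$$

Since $N\le V_\eta\le N+2R$, all the $V_\eta$ are finite on the same set $\Phi_0$. Put

$$Z=\{\varphi\in\Phi_0:V(\varphi)=N(\varphi)\}.$$

In Sections 3–6 one of the following conditions is assumed.

(F) *The finite case.* $S$ is finite.

(C) *The countable case.* $S$ is countable, and $J^-(\omega)\le R$ for all $\omega$.

(B) *The Borel case.* $A$ is finite, and $J^-(\omega)\le R$ for all $\omega$.

In case (F), a *cell* is the set of all $\varphi$ with a given support, and a *regular* function is a convex function $\Phi\to[-\infty,\infty)$ that is bounded above. In the other cases the only cell is $\Phi$, and *regular* means bounded, measurable and Lipschitz. The cells in (F) are relatively open convex sets of finite dimension. Hence, in every case, a regular function is on each cell either identically $-\infty$ or finite and continuous.

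LEMMA 1. *$P_a$ preserves regularity, with Lipschitz constants independent of $a$ in cases* (C) *and* (B). *In case* (F) *it also preserves the class of bounded functions continuous on each cell.*

PROOF. Extend $w$ to finite measures by $\tilde w(\mu)=\|\mu\|w(\mu/\|\mu\|)$ and $\tilde w(0)=0$.

In case (F), let $\lambda=\sum_sq(S\times\cdot\mid s,a)$, and let $T_m(s,s')\in[0,1]$ be the density of $q(\{s'\}\times\cdot\mid s,a)$ with respect to $\lambda$. Then

$$P_aw(\varphi)=\int\tilde w(\varphi T_m)\,\lambda(dm).$$

If $w$ is convex, so are $\tilde w$ and $P_aw$. The support of $\varphi T_m$ is constant on each cell, so the last assertion follows by dominated convergence.

In the other cases, if $w$ has Lipschitz constant $L$, then $\tilde w$ has Lipschitz constant $L'=\sup|w|+2L$. Given $\varphi,\psi$, let $p_\varphi,p_\psi$ be the densities of the two laws of the signal with respect to their sum $\lambda$. Then

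$$|P_aw(\varphi)-P_aw(\psi)|\le L'\int\|p_\varphi(m)g(\varphi,a,m)-p_\psi(m)g(\psi,a,m)\|\,\lambda(dm).$$

The integral is the distance between the two joint laws of $(s',m)$, which is at most $\|\varphi-\psi\|$. □

LEMMA 2. *$V_\eta$ is regular, and $V_\eta\ge r_\eta(\cdot,a)+P_aV_\eta$ for every $a$.*

PROOF. At a given $\varphi_0$, any policy agrees with one that ignores its first argument. For such a policy, $J_\eta(\omega)(\varphi)=\int J_\eta(\omega)(e_s)\varphi(ds)$. Thus $V_\eta$ is convex, and in cases (C) and (B) it is bounded and Lipschitz.

We claim that $V_\eta=\sup_iJ_\eta(\omega^i)$ for a sequence of policies $\omega^i$. In cases (F) and (C), apply Lindelöf's theorem on each cell: on a separable metric space, the supremum of a family of continuous functions is the supremum of a countable subfamily.

In case (B), the pure cost problem has an optimal stationary I-policy $f^*$, because $A$ is finite ([8], Theorem 9.1). Put $y_0=J_\eta(f^*)\ge N$ and $y_{n+1}=\max_a[r_\eta(\cdot,a)+P_ay_n]$. Each $y_n$ is the $J_\eta$-return of a policy, and for every $\omega$

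$$y_n\ge E_\omega\Big[\sum_{t<n}r_\eta(\varphi_t,a_t)+N(\varphi_n)\Big].$$

By (3) with $\eta=-1$, $E_\omega N(\varphi_n)\to0$. Hence $\sup_ny_n=V_\eta$, which proves the claim.

In particular $V_\eta$ is measurable. Given $\delta>0$, take action $a$ and then follow the first $\omega^i$ with $J_\eta(\omega^i)(\varphi_1)\ge V_\eta(\varphi_1)-\delta$. Letting $\delta\to0$ gives the inequality. □

**4. Stopping problems and tame sets.** Define the *regret* of an action by

$$\Delta(\varphi,a)=V(\varphi)-r_0(\varphi,a)-P_aV(\varphi)\in[0,\infty]$$

on $\Phi_0$, and put $\Delta=\infty$ off $\Phi_0$. An action is *conserving* if its regret is zero. If $\Delta(\varphi,a)<\infty$, then $P_a(\Phi_0\mid\varphi)=1$.

For $0<\eta\le1$ put $\rho_\eta=\eta r^+-\Delta$. Let $v_\eta=V_\eta-V$ on $\Phi_0$ and $v_\eta=0$ elsewhere. By (2) and Lemma 2,

$$0\le v_\eta\le R,\qquad v_\eta\ge\rho_\eta(\cdot,a)+P_av_\eta. \tag{4}$$

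As a supremum of affine functions of $\eta$, $V_\eta$ is convex in $\eta\in[-1,1]$. Therefore

$$v_{\eta'}\le(\eta'/\eta)\,v_\eta\quad(0<\eta'\le\eta),\qquad v_\eta\ge\eta(V-N)\ge\eta V\quad\text{on }\Phi_0. \tag{5}$$

The next lemma identifies $v_\eta$ as the value of a stopping problem in which one earns $\eta r^+$ and pays the regret.

LEMMA 3. *There is a sequence of actions $A_0=\{a^1,a^2,\dots\}$, exhausting $A$ if $A$ is finite, such that for every rational $\eta\in(0,1]$ the functions*

$$v_{\eta,0}=0,\qquad v_{\eta,n+1}=\max\Big(0,\ \max_{i\le n+1}[\rho_\eta(\cdot,a^i)+P_{a^i}v_{\eta,n}]\Big)$$

*increase to $v_\eta$.*

PROOF. Put $w_0=V$ and $w_{n+1}=\max(V,\sup_{a\in A}[r_\eta(\cdot,a)+P_aw_n])$. By Lemmas 1 and 2, each $w_n$ is regular and $w_n\le V_\eta$. Backward induction and (3) give

$$w_n\ge E_\omega\Big[\sum_{t<n}r_\eta(\varphi_t,a_t)+V(\varphi_n)\Big]\ge J(\omega)+\eta E_\omega\sum_{t<n}r^+(\varphi_t,a_t).$$

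So $\sup_nw_n=V_\eta$.

By Lindelöf's theorem on each cell, or by finiteness of $A$, one countable set $A_0$ gives the same suprema over $a$ for all $n$ and all rational $\eta$. The $v_{\eta,n}$ increase to a limit $v$, and $v\le v_\eta$ by (4). Monotone convergence gives $v\ge\rho_\eta(\cdot,a)+P_av$ for $a\in A_0$. By induction $V+v\ge w_n$ for all $n$, so $v=v_\eta$. □

For a finite word $\alpha$ over $A_0$, let $P_\alpha$ be the corresponding product of operators, with the identity for the empty word. Call a measurable set $K\subset\Phi$ *tame* if

$$\sup_KP_\alpha(v_\eta-v_{\eta,n})\to0\qquad(n\to\infty)$$

for every $\alpha$ and every rational $\eta\in(0,1]$. Finite unions of tame sets are tame.

LEMMA 4. *Every compact subset of a cell is tame.*

PROOF. In cases (C) and (B), $v_\eta$ and $v_{\eta,n}$ are regular. In case (F), $\rho_\eta(\cdot,a)$ is on each cell either continuous or identically $-\infty$, so $v_\eta$ and $v_{\eta,n}$ are bounded and continuous on each cell. In all cases, Lemma 1 shows that $P_\alpha(v_\eta-v_{\eta,n})$ is continuous on each cell. These functions decrease to zero, and Dini's theorem applies. □

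Posteriors need not stay near any compact set, but they do stay in tame sets with high probability.

LEMMA 5. *Let $K$ be tame, $B\subset A_0$ finite and $\delta>0$. There is a tame $L\supset K$ with $P_a(\Phi\setminus L\mid\varphi)\le\delta$ for all $\varphi\in K$, $a\in B$.*

PROOF. List the pairs $(\alpha,\eta)$ so that each occurs infinitely often. Put $d_{i,n}=P_\alpha(v_\eta-v_{\eta,n})$ for the $i$th pair. As $K$ is tame, there is $n_i$ with $P_ad_{i,n_i}\le\delta2^{-i}/i$ on $K$ for all $a\in B$. Let

$$L=K\cup\bigcap_{i\ge1}\{d_{i,n_i}\le1/i\}.$$

This set is tame because $d_{i,n}$ decreases in $n$. Markov's inequality gives the required bound. □

LEMMA 6. *Let $K$ be tame, $\eta\in(0,1]$ rational and $\delta>0$. There are a tame set $L$, a finite $B\subset A_0$, a number $\gamma>0$, and measurable functions $u:\Phi\to[0,R]$ and $h:\Phi\to B$ such that*

(a) *$u\le v_\eta$ everywhere, $u=0$ off $L$, and $u\ge v_\eta-\delta$ on $K$;*

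(b) *$u+\gamma=\rho_\eta(\cdot,h)+P_hu$ wherever $u>0$.*

PROOF. Choose $n\ge1$ with $v_\eta-v_{\eta,n}\le\delta/2$ on $K$. Put $B=\{a^1,\dots,a^n\}$ and $\gamma=\delta/(4n)$. Lemma 5 gives tame sets $K=L^0\subset\dots\subset L^n=L$ with $P_a(\Phi\setminus L^{i+1}\mid\varphi)\le\gamma/R$ for $\varphi\in L^i$, $a\in B$. Define

$$u^0=0,\qquad u^{i+1}=1_L\max\Big(0,\ \max_{a\in B}[\rho_\eta(\cdot,a)-\gamma+P_au^i]\Big).$$

By (4) these functions increase to a limit $u\le v_\eta$. Since $B$ is finite, $u$ is a fixed point of the recursion. Taking for $h$ the first maximizing action gives (b).

Finally, $u^i\ge v_{\eta,i}-2i\gamma$ on $L^{n-i}$ for $i\le n$. Indeed, each step of the induction loses $\gamma$ through the charge, and at most $R\cdot\gamma/R$ through leaving the next set. The case $i=n$ completes (a). □

**5. One stationary I-policy is enough on an invariant set.** The stopping problems need not prescribe an action on $Z$, so we need a condition there. For $\theta\ge0$ it reads:

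(H$_\theta$) *There are measurable $f_0:\Phi\to A$ and $u_0:\Phi\to[0,\theta]$ such that $u_0+\Delta(\cdot,f_0)\le P_{f_0}u_0$ on $Z\cup\{u_0>0\}$.*

Condition (H$_0$) asks for a measurable choice of conserving actions on $Z$. It holds if $A$ is finite, by (3) with $n=1$. It also holds if $r\ge0$: then $V=0$ on $Z$, and every action is conserving there. In both cases $f_0$ may be taken with values in $A_0$.

THEOREM 1. *Assume* (F), (C) *or* (B), *and* (H$_\theta$). *Let $X$ be a countable union of tame sets such that $P_a(X\mid\varphi)=1$ for all $\varphi\in X$ and $a\in A_0\cup\{f_0(\varphi)\}$. For every rational $\varepsilon\in(0,1]$ there is a stationary I-policy $f$ with*

$$J_\varepsilon(f)\ge V+\max(u_0,v_{\varepsilon/2})-(1+2/\varepsilon)\theta\quad\text{on }X. \tag{6}$$

PROOF. *Step 1: the stages.* Write $X=\bigcup_kX_k$ with $X_k$ tame and increasing. For $k\ge1$ put

$$\eta=\varepsilon/2,\qquad\eta_k=\eta(1+1/k),\qquad c_k=1-\eta_{k+1}/\eta_k>0.$$

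Suppose that $(L_j,B_j,\gamma_j,u_j,h_j)$ have been chosen for $1\le j<k$. Let

$$\Gamma_k=\min(1,\gamma_1,\dots,\gamma_{k-1}),\qquad\delta_k=c_k\Gamma_k/k.$$

By Lemma 5 there is a tame $K_k\supset X_k$ with

$$P_a(\Phi\setminus K_k\mid\varphi)\le\delta_k/R\qquad(\varphi\in L_j,\ a\in B_j,\ 1\le j<k). \tag{7}$$

Apply Lemma 6 to $(K_k,\eta_k,\delta_k)$ to obtain $(L_k,B_k,\gamma_k,u_k,h_k)$. The deficit $D_k=v_{\eta_k}-u_k$ lies in $[0,R]$ and is at most $\delta_k$ on $K_k$.

*Step 2: the policy.* Let $u=\sup_{k\ge0}u_k\le R+\theta$. Since $u_k\ge v_\eta-\delta_k$ on $X_k$,

$$u\ge\max(u_0,v_\eta)\quad\text{on }X. \tag{8}$$

If $k\ge1$ and $u>\max_{0\le j\le k}u_j$ at some point, then (5) gives $u\le(1-c_k)v_{\eta_k}$ there. Consequently

$$D_k\ge c_ku\quad\text{wherever }u>\max_{0\le j\le k}u_j. \tag{9}$$

The supremum defining $u$ is attained at each $\varphi\in X$. Otherwise (9) would give $u(\varphi)\le\delta_k/c_k\le1/k$ for all large $k$, and then $u(\varphi)=0=u_0(\varphi)$, a contradiction.

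Call the least maximizing index $\ell(\varphi)$ the *level* of $\varphi\in X$. Put $f=h_k$ at points of level $k\ge1$, and $f=f_0$ elsewhere. This function is measurable. With $\gamma_0=0$ we have

$$u+\gamma_\ell+\Delta(\cdot,f)\le\varepsilon r^+(\cdot,f)+P_fu\quad\text{on }X\cap\Phi_0. \tag{10}$$

At level $k\ge1$ this follows from Lemma 6(b), since $u=u_k>0$ and $\eta_k\le\varepsilon$. At level zero, either $u_0>0$, or $u=0$ and the point lies in $Z$ by (8) and (5). In both cases (H$_\theta$) gives (10).

Start $f$ from $\varphi\in X\cap\Phi_0$. The regrets in (10) are finite, so the process stays in $X\cap\Phi_0$ almost surely. Write $\ell_t,\Delta_t,r_t^+$ for the values at time $t$. Summing (10),

$$u(\varphi)+E\sum_{t<n}(\gamma_{\ell_t}+\Delta_t)\le\varepsilon E\sum_{t<n}r_t^++Eu(\varphi_n)\le C, \tag{11}$$

where $C=2R+\theta$. Moreover, $u(\varphi_n)+\varepsilon\sum_{t<n}r_t^+$ is an $L^1$-bounded submartingale, and $\sum_tr_t^+<\infty$ almost surely. Hence $u(\varphi_n)$ converges almost surely, say to $u_\infty$.

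*Step 3: $u_\infty\le\theta$ almost surely.* This is clear on paths that visit level zero infinitely often. By the Markov property it therefore suffices to show, for every starting point in $X\cap\Phi_0$, that $u_\infty=0$ almost surely on

$$G=\{\ell_t\ne0\text{ for all }t\}.$$

By (11), each positive level is almost surely visited finitely often. So $\ell_t\to\infty$ almost surely on $G$.

At a point of level $k$, (4) and Lemma 6(b) give $P_fD_k\le D_k$. A point of level $j$, where $1\le j<k$, lies in $L_j$, and there (7) gives $P_fD_k\le2\delta_k$. Thus

$$P_fD_k\le D_k+2\delta_k\gamma_\ell/\Gamma_k\quad\text{wherever }1\le\ell\le k.$$

Let $\sigma_k$ be the first time that $\ell_t\notin\{1,\dots,k\}$. For $k$ so large that $\varphi\in X_k$, the last inequality and (11) yield

$$ED_k(\varphi_{\sigma_k\wedge n})\le\delta_k+2C\delta_k/\Gamma_k\le(1+2C)c_k/k.$$

On $G$ we have almost surely $\sigma_k<\infty$ and $\ell_{\sigma_k}>k$. By Fatou's lemma and (9),

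$$E[u(\varphi_{\sigma_k});G]\le(1+2C)/k.$$

Every $\ell_t$ is finite, so $\sigma_k\to\infty$ on $G$. It follows that $E[u_\infty;G]=0$.

*Step 4: the return.* The $\Delta_t$ are integrable, and $r_0$ and $V$ are bounded above. Induction on $t$ then shows that $r_0(\varphi_t,a_t)$ and $V(\varphi_t)$ are integrable, and

$$E\sum_{t<n}\Delta_t=V(\varphi)-E\sum_{t<n}r_0(\varphi_t,a_t)-EV(\varphi_n).$$

Insert this in (11), and use $V\le u/\eta$ on $X\cap\Phi_0$, which follows from (5) and (8). We obtain

$$V(\varphi)+u(\varphi)\le E\sum_{t<n}r_\varepsilon(\varphi_t,a_t)+(1+1/\eta)Eu(\varphi_n).$$

Let $n\to\infty$. Step 3 and (8) give (6) on $X\cap\Phi_0$. Off $\Phi_0$ the right side of (6) is $-\infty$. □

**6. Consequences for MDP–II.** Call the model *localizing* if there is a σ-compact $X\subset\Phi$ with $P_a(X\mid\varphi)=1$ for all $\varphi\in\Phi$ and $a\in A$.

THEOREM 2. *Assume* (2). *Suppose that $S$ is finite, or that the model is localizing and satisfies* (C) *or* (B).

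(a) *Suppose that conserving actions can be chosen measurably on $Z$, as they can if $A$ is finite or $r\ge0$. Then for every $\varepsilon>0$ some stationary I-policy satisfies* (1) *on all of $\Phi$. In particular $J(f)\ge V-\varepsilon R$, and $J(f)\ge V/(1+\varepsilon)$ if $r\ge0$.*

(b) *Without that supposition, the following are equivalent:*

 (i) *for every $\varepsilon>0$ some stationary I-policy has $J(f)\ge V-\varepsilon$ on $\Phi$;*

 (ii) *for every $\varepsilon>0$ some stationary I-policy has $J(f)\ge V-\varepsilon$ on $Z$.*

PROOF. We first show that (H$_\theta$) yields, for rational $\varepsilon\in(0,1]$, a stationary I-policy with

$$J_\varepsilon(f)\ge V-(1+2/\varepsilon)\theta\quad\text{on }\Phi. \tag{12}$$

If $S$ is finite, each cell is σ-compact, so by Lemma 4 we may apply Theorem 1 with $X=\Phi$.

In the localizing case, apply Theorem 1 to the σ-compact set $X$. Redefining $f$ outside $X$ does not affect (6). Let $\varphi\in\Phi_0\setminus X$ and $\eta=\varepsilon/2$. If $v_\eta(\varphi)>0$, use the first $a\in A_0$ with $\rho_\eta(\varphi,a)+P_av_\eta(\varphi)>0$; one exists by Lemma 3. Otherwise $\varphi\in Z$, and we use $a=f_0(\varphi)$. In either case

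$$\rho_\varepsilon(\varphi,a)+P_a\max(u_0,v_\eta)(\varphi)\ge0.$$

Since $J_\varepsilon(f)(\varphi)=r_\varepsilon(\varphi,a)+P_aJ_\varepsilon(f)(\varphi)$, inequality (12) follows from (6).

Part (a) is the case $\theta=0$ of (12), with ε decreased to a rational number in $(0,1]$.

In (b), only (ii) ⇒ (i) needs proof. Let $J(f_0)\ge V-\theta$ on $Z$. Put $u_0=(J(f_0)+\theta-V)^+$ on $\Phi_0$ and $u_0=0$ elsewhere. Then $0\le u_0\le\theta$ and $J(f_0)+\theta\le V+u_0$ everywhere. On $Z\cup\{u_0>0\}$,

$$V+u_0=r_0(\cdot,f_0)+P_{f_0}(J(f_0)+\theta)\le r_0(\cdot,f_0)+P_{f_0}(V+u_0).$$

This is (H$_\theta$). Taking $\theta=\varepsilon^2$ in (12) gives $J(f)\ge V-(R+3)\varepsilon$ on $\Phi$. □

EXAMPLES. A model is localizing whenever its unnormalized posteriors lie in a countable union of norm-compact sets of measures, because normalization is continuous on $\{\|\mu\|\ge1/j\}$ for each $j$.

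(a) Let $S$ and $M$ be countable, with measuring system $q^m(m\mid s)$ as in [6]. Suppose that $q^m(m\mid s)\to0$ as $s\to\infty$, for each $m$. For fixed $m$, the vectors $q^m(m\mid\cdot)\mu(\cdot)$, $\mu\in\Phi$, are bounded and have uniformly small tails. They are therefore relatively compact, and the model is localizing whatever the law of motion. This includes complete observation and independent additive integer noise.

(b) On Euclidean spaces let $s'=F(s,a)+\xi$ and $m=H(s')+\zeta$, with independent noises. Let $F$ and $H$ be measurable, with $|H(s)|\to\infty$ as $|s|\to\infty$. Suppose that $\xi$ has a density $p$ and that $\zeta$ has a continuous density $\kappa$ vanishing at infinity. The unnormalized posterior densities have the form $\kappa(m-H(\cdot))\,(p*\mu)$, where $\mu$ is a probability. By the Kolmogorov–Riesz criterion, the restrictions of the $p*\mu$ to any ball are relatively compact in $L^1$. For $|m|\le j$ the factors $\kappa(m-H(\cdot))$ form a compact set in the supremum norm and vanish uniformly at infinity. So this model is also localizing.

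For an arbitrary measuring system we have the following result.

THEOREM 3. *Assume* (2) *and either* (C) *or* (B). *Suppose that $A$ is finite or $r\ge0$. For every σ-compact $\Sigma\subset\Phi$ and every $\varepsilon>0$, some stationary I-policy satisfies* (1) *on $\Sigma$.*

PROOF. Write $\Sigma=\bigcup_j\Sigma_j$ with $\Sigma_j$ compact, and put $X_1=\Sigma_1$. By Lemmas 4 and 5, choose tame sets $X_{j+1}\supset X_j\cup\Sigma_{j+1}$ with $P_{a^i}(\Phi\setminus X_{j+1}\mid\varphi)\le1/j$ for $\varphi\in X_j$ and $i\le j$. Their union $X$ is invariant under all actions in $A_0$. Condition (H$_0$) holds with $f_0$ taking values in $A_0$, so Theorem 1 applies. □

REMARK. A discount factor $\beta<1$ amounts to moving with probability $1-\beta$ to an observed absorbing state with reward zero. A bounded discounted reward can first be made non-negative by adding a constant. For countable $S$, every probability $p$ on $\Phi$ is carried by a σ-compact set. Thus Theorem 3 contains the $(p,\varepsilon)$-optimality assertion of [6], Theorem 5(a).

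**7. Infinitely many states and unbounded total cost.** With complete observation, countably many states and finitely many actions, (2) alone gives uniformly nearly optimal stationary policies [11]. We now show that this fails under incomplete observation. The use of an infimum below is modelled on Ornstein's example with uncountably many states [4]. Here the uncountably many situations are encoded in the initial distribution.

THEOREM 4. *There are an MDP–II satisfying* (2), *with countably many states, four actions, two signals and rewards in $\{-1,0,1\}$, and a compact $K\subset\Phi$, with the following property. For every stationary I-policy $f$, even randomized or non-measurable, and every $\delta>0$, there is $\varphi\in K$ with $V(\varphi)\ge1/2$ and $J(f)(\varphi)\le\delta$.*

PROOF. The actions are *wait*, *up*, *toss* and *take*. The states are the counters $0,1,2,\dots$, the non-empty finite words over $A$, and two absorbing states *trap* and *end*. The signal tells only whether the new state is *end*. The motion and rewards are as follows.

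- From counter $j$, *wait* leads to $j$ and *up* leads to $j+1$. The action *toss* leads to *end* with probability $\lambda_j=2^{-j-1}$, and otherwise to counter $0$. The action *take* pays 1 and leads to *end*.
- From a word, an action equal to its first letter deletes that letter, and any other action leads to *end*. A word whose last letter is deleted becomes *trap*.
- The state *trap* pays $-1$ at every step. All other rewards are zero.

Thus $J^+\le1$, and playing out a word of positive initial probability has infinite expected cost. There are only countably many finite sequences of actions and signals, so $J(f)$ is defined without measurability.

For a measure $y$ on the words, put $|y|_*=\sup_w8^{|w|}y(w)$, where $|w|$ is the length of $w$. If $|y|_*\le1$ then $\|y\|\le1$, and the distributions

$$\varphi_y=(e_0+y)/(1+\|y\|),\qquad|y|_*\le1,$$

form a compact set $K$. Only the mass at counter $0$ can earn anything, so $(1+\|y\|)V(\varphi_y)\le1$. Let $Y$ be the set of $y$ with $|y|_*\le1$ for which equality holds. It contains $0$.

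Fix $f$ and put

$$p(y)=(1+\|y\|)J(f)(\varphi_y),\qquad c(d)=\inf\{p(y):y\in Y,\ |y|_*\le d\}.$$

It suffices to prove $c(1)\le0$. Suppose otherwise, and let $c=\lim_{d\downarrow0}c(d)\in(0,1]$. For $n\ge0$ choose decreasing numbers $d_n\in(0,1]$, and then $y_n\in Y$, with

$$c(d_n)\ge c(1-\lambda_n^2/8),\qquad|y_n|_*\le8^{-2n-1}d_n,\qquad p(y_n)\le c(1+\lambda_n/2).$$

Call $b_n=\textit{wait}^{\,n}\,\textit{up}^{\,n}\,\textit{toss}$ the $n$th *route*. No route is a prefix of another. A *deviation* is a word that is not a prefix of any route, but is obtained by appending one letter to a proper prefix of a route. Define $y$ by

$$y(b_nw)=(1-\lambda_n)y_n(w)\ \text{ for non-empty }w,\qquad y(w)=8^{-|w|}d_{|w|}\ \text{ for deviations }w,$$

and $y=0$ on all other words.

Put $z_n(w)=y(\textit{wait}^{\,n}w)$, so that $|z_n|_*\le d_n$. As long as *end* is not signalled, one *wait* turns the unnormalized distribution $e_0+z_n$ into $e_0+z_{n+1}$. Completing a route $b_i$ with $i\ge n$ turns it into $(1-\lambda_i)(e_0+y_i)$, with no mass in *trap*. Since $\lambda_i\to0$, we get $z_n\in Y$. Hence

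$$p(z_n)\ge c(1-\lambda_n^2/8)>0. \tag{13}$$

In particular, starting from $\varphi_{z_n}$, the policy $f$ almost surely does not complete a deviation. Let $\pi_n$ be the probability that $f$ does not choose *wait* at $\varphi_{z_n}$. In that event it goes on to complete $b_n$, unless *end* is signalled first. Waiting forever earns nothing, so

$$p(z_n)=\sum_{i\ge n}\Big(\prod_{n\le j<i}(1-\pi_j)\Big)\pi_i(1-\lambda_i)p(y_i). \tag{14}$$

Now $(1-\lambda_i)p(y_i)\le c(1-\lambda_i/2)$. So (14) gives $p(z_n)\le c(1-\pi_n\lambda_n/2)$, and comparison with (13) gives $\pi_n\le\lambda_n/4$. Using (14) again,

$$p(z_0)\le c\sum_n\pi_n\le c/4,$$

which contradicts (13). □

The example can be embedded in any infinite Borel set of states. Together with Theorem 2 it gives the following dichotomy.

COROLLARY. *A Borel set $S$ is finite if and only if every MDP–II with state set $S$, finitely many actions and property* (2) *has, for each $\varepsilon>0$, a stationary I-policy with $J(f)\ge V-\varepsilon$ on $\Phi$.*

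In case (B), the set Σ of Theorem 3 cannot in general be replaced by $\Phi$. This follows from the completely observed example of Blackwell and Ramakrishnan [1], which has three actions and a goal. We have not decided whether the replacement is possible in case (C) for models that are not localizing.
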